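# The Optimizer's Information Criterion without Nondegeneracy: Sharp Bias Rates and a One-Refit Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimizer's Information Criterion (OIC) of Iyengar, Lam and Wang estimates the out-of-sample cost of a data-driven decision with bias $o(1/n)$. Their proof needs an asymptotically linear estimator, and so excludes problems in which constraints switch between binding and slack. We remove this restriction. For smooth, stable problems with an arbitrary semialgebraic (or o-minimal) convex constraint set or regularizer, we show that OIC has bias $O(n^{-3/2})$. The bound holds in finite samples and uniformly over distributions. It needs no strict complementarity, constraint qualification, density or nonsingular covariance. The rate is attained, and leave-one-out cross-validation does no better. One additional optimization lowers the bias to $O(n^{-2})$. For nonsmooth costs, we extend the $o(1/n)$ guarantee to degenerate problems.

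## 1. Introduction

Let $\xi_1,\dots,\xi_n$ be i.i.d. from an unknown distribution $P$, with empirical distribution $P_n$. A procedure maps the data to a parameter $\hat\theta\in\mathbb R^d$, and $h(\theta;\xi)$ is the cost of the decision associated with $\theta$. We want to evaluate
$$A=\mathbb E\big[Ph(\hat\theta)\big],\qquad Ph(\theta)=\int h(\theta;\xi)\,P(d\xi).$$
The in-sample cost $\hat A_o=P_nh(\hat\theta)$ typically misses $A$ by a bias of order $1/n$. Iyengar, Lam and Wang (2023), henceforth ILW, express this bias through the influence function of $\hat\theta$. They prove that the plug-in correction, OIC, leaves a bias of $o(1/n)$.

Their argument needs $\hat\theta$ to be asymptotically linear, with a consistently estimable influence function. Both properties fail when a constraint binds with a zero multiplier. Examples are an asset on the verge of entering a long-only portfolio and a lasso coefficient at a knot of its path. ILW place such cases outside their theory. These cases matter for decision selection, since tuning a constraint level or a penalty moves the problem through them.

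### 1.1. Contributions

1. **Bias characterization.** The bias is governed by an influence function averaged over sampling noise, up to $O(n^{-3/2})$ (Theorem 1). The unaveraged formula can have the wrong leading constant.
2. **A sharp uniform rate.** OIC has bias $O(n^{-3/2})$, and is within $O(n^{-3/2})$ of leave-one-out cross-validation (LOOCV) in $L^1$ (Theorem 2). This holds although the estimated influence function need not converge. Both rates are attained, and convexity alone would not suffice (Proposition 2).
3. **A faster criterion.** One leave-one-out refit reduces the bias to $O(n^{-2})$ under the same assumptions (Theorem 3).
4. **General procedures.** The $o(1/n)$ guarantee survives when the asymptotically linear expansion is replaced by a Lipschitz, tame one (Theorem 4). This covers newsvendor and CVaR costs at degenerate solutions.

### 1.2. Comparison with Benchmark Approaches

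| Method | Refits | Bias | Degenerate problems | Uniform in $P$ |
|---|---|---|---|---|
| OIC, analysis of ILW | 0 | $o(n^{-1})$ | no | not shown |
| LOOCV, analysis here | $n$ | $O(n^{-3/2})$, sharp | yes | yes |
| OIC, analysis here | 0 | $O(n^{-3/2})$, sharp | yes | yes |
| Refit-OIC | 1 | $O(n^{-2})$ | yes | yes |

Section 4 discusses related work, and all proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_s$ for the $L^s$ norm. In $Pf(\hat\theta)$ and $P_nf(\hat\theta)$, only the argument $\xi$ is integrated. A set or map is *definable* if it belongs to a fixed o-minimal structure on the real field (van den Dries 1998). The reader may substitute "semialgebraic" throughout.

## 2. Main Results

**Definition 1 (Data-Driven Optimization Procedures).** Let $r$ be a closed proper convex function on $\mathbb R^d$, and let $\Psi(\theta;\xi)\in\mathbb R^d$. The population and empirical parameters satisfy
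$$0\in P\Psi(\theta^*)+\partial r(\theta^*),\qquad 0\in P_n\Psi(\hat\theta)+\partial r(\hat\theta).\tag{1}$$
We write $\hat\theta_{-i}$ for the output of the procedure on the sample without $\xi_i$.

Let $p=(I+\partial r)^{-1}$ be the proximal map of $r$, and let $\partial p$ be its Clarke Jacobian. Every $Q\in\partial p(z)$ is symmetric, with $0\preceq Q\preceq I$. Following the normal-map formulation of Robinson (1992), set
$$z^*=\theta^*-P\Psi(\theta^*),\qquad \hat z=\hat\theta-P_n\Psi(\hat\theta).$$
Then $\theta^*=p(z^*)$ and $\hat\theta=p(\hat z)$.

**Example 1.**

(a) *Empirical and regularized optimization.* Take $\Psi=\nabla h$, and let $r$ be a penalty plus the indicator of the feasible set. Covariates can be included in $\xi$.

(b) *Estimate-then-optimize.* Take $\theta=(\beta,x)$, where $\beta$ indexes a model $P_\beta$ fitted with a loss $\phi$ and $h$ depends only on $x$. Let $\Psi=(\nabla\phi(\beta;\xi),\nabla_xP_\beta h(x))$, and let $r$ be the indicator of $\{x\in\mathcal X\}$. The decision rule $\beta\mapsto x$ need not be differentiable.

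(c) *Smooth, possibly nonconvex constraints $F(x)\le0$.* Take $\theta=(x,\alpha)$ and $\Psi=(\nabla_xh+\nabla F^\top\alpha,\,-F)$, and let $r$ be the indicator of $\{\alpha\ge0\}$.

Fix constants $K\ge1$ and $q\ge6$, and let $n\ge4$.

**Assumption 1 (Tameness).** The function $r$ is definable.

This allows polyhedral, second-order cone, semidefinite and exponential cone constraints. It also allows the lasso, group lasso and nuclear norm penalties. Nothing of this kind is asked of $h$, $\Psi$ or $P$.

**Assumption 2 (Smoothness and Moments).** There are a convex set $\Theta\ni\theta^*$ and a function $B\ge1$ with $\|B(\xi)\|_q\le K$ and $|h(\theta^*;\xi)|\le B(\xi)$. Each $f\in\{\Psi,\nabla h\}$ is $C^1$ in $\theta$ on a neighborhood of $\Theta$, and for $\theta\in\Theta$,
$$|f(\theta^*;\xi)|+|\nabla f(\theta^*;\xi)|\le B(\xi),\qquad |\nabla f(\theta;\xi)-\nabla f(\theta^*;\xi)|\le B(\xi)|\theta-\theta^*|.$$

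**Assumption 3 (Stability).** Let $H=P\nabla\Psi(\theta^*)$ and $\mathcal Z=\{z:|z-z^*|<1/K\}$. For every $Q$ in the closed convex hull of $\partial p(\mathcal Z)$, the matrix $HQ+I-Q$ has an inverse of norm at most $K$.

**Assumption 4 (Consistency).** For $m\in\{n-1,n\}$, the estimate from $m$ observations is a symmetric measurable function of them. It lies in $\Theta$, solves the corresponding inclusion (1), and is within $K/\sqrt m$ of $\theta^*$ in $L^q$.

In convex problems, curvature yields the last two assumptions whatever the constraints are.

**Proposition 1 (Sufficient Conditions).** Suppose Assumption 2 holds and $v^\top Hv\ge\mu|v|^2$ for some $\mu>0$ and all $v$. Then Assumption 3 holds after enlarging $K$. So does the $L^q$ bound in Assumption 4, provided that every $\Psi(\cdot;\xi)$ is $\mu$-strongly monotone on $\Theta$, or that every $\Psi(\cdot;\xi)$ is monotone and $\Theta$ is bounded.

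In Example 1(b), $HQ+I-Q$ is block triangular, so positive definite Hessians in the two stages give Assumption 3. In Example 1(c) with strict complementarity, Assumption 3 reduces to nonsingularity of the KKT matrix.

We now describe the object that replaces the linear expansion of $\hat\theta$. Let $\mathcal Y$ be an open ball centered at $0$. Call $(\Pi,\mathcal J)$ a *tame pair* on $\mathcal Y$ if both maps are definable and:

- $\Pi:\mathcal Y\to\mathbb R^d$ is $K$-Lipschitz, with $\Pi(0)=0$;
- each $\mathcal J(y)$ is a nonempty set of matrices of norm at most $K$;
- along every $C^1$ curve in $\mathcal Y$, for almost every $t$,
$$\tfrac{d}{dt}\Pi(y(t))=J\dot y(t)\quad\text{for all }J\in\mathcal J(y(t)).\tag{2}$$

Property (2) is the chain rule of the conservative Jacobians of Bolte and Pauwels (2021). Define
$$L(z)=H(p(z)-\theta^*)+z-p(z)+P\Psi(\theta^*),\qquad J_H(Q)=-Q(HQ+I-Q)^{-1}.$$

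**Lemma 1 (Local Solution Map).** Suppose Assumptions 1 and 3 hold. For each $y\in\mathcal Y=\{|y|<K^{-2}\}$, the equation $L(z)=-y$ has a unique solution $\zeta(y)\in\mathcal Z$. The maps
$$\Pi(y)=p(\zeta(y))-\theta^*,\qquad \mathcal J(y)=\{J_H(Q):Q\in\partial p(\zeta(y))\}$$
form a tame pair.

Thus $\theta^*+\Pi(y)$ solves the linearized population problem when $y$ is added to its gradient. Write
$$\psi(\xi)=\Psi(\theta^*;\xi)-P\Psi(\theta^*),\qquad g(\xi)=\nabla h(\theta^*;\xi),\qquad W=\frac1n\sum_{i<n}\psi(\xi_i).$$

**Definition 2 (Averaged Influence Function).** Let $J(\cdot)$ be any Borel selection of $\mathcal J$, set to zero outside $\mathcal Y$. Define $\overline{\mathrm{IF}}_n(\xi)=\mathbb E[J(W)]\,\psi(\xi)$.

In Theorems 1–3, $C$ depends only on $(K,d,r)$. It can be chosen uniformly over a definable family of functions $r$, such as a regularization path.

**Theorem 1 (Bias Characterization).** Under Assumptions 1–4,
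$$\big|A-\mathbb E\hat A_o-A_c\big|\le Cn^{-3/2},\qquad A_c=-\frac1nP\big[g^\top\overline{\mathrm{IF}}_n\big].$$
For fixed $P$, $nA_c\to-\mathbb E[Z_g^\top\Pi'(Z_\psi)]$. Here $(Z_g,Z_\psi)$ is centered Gaussian with the covariance of $(g,\psi)$, and $\Pi'(v)=\lim_{t\downarrow0}\Pi(tv)/t$.

When $\Pi'$ is linear, the limit is the bias coefficient in Theorem 1 of ILW. In general $\overline{\mathrm{IF}}_n$ mixes the influence functions of several active sets. The criterion nevertheless needs only the active set that is observed.

**Definition 3 (OIC).** Let $\hat Q$ be any Borel selection of $\partial p$, evaluated at $\hat z$. Let $\hat H=P_n\nabla\Psi(\hat\theta)$ and $\hat J=J_{\hat H}(\hat Q)$. As a safeguard, set $\hat J=0$ unless $\hat H\hat Q+I-\hat Q$ has an inverse of norm at most $\sqrt n$. Define
$$\widehat{\mathrm{IF}}(\xi)=\hat J\big(\Psi(\hat\theta;\xi)-P_n\Psi(\hat\theta)\big),\qquad \hat A_c=-\frac1nP_n\big[\nabla h(\hat\theta)^\top\widehat{\mathrm{IF}}\big],\qquad \hat A=\hat A_o+\hat A_c.$$

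Suppose $p$ is $C^1$ near $\hat z$ and the safeguard is inactive. Then $\widehat{\mathrm{IF}}$ is the influence function at $P_n$, by the implicit function theorem, and $\hat A$ is the criterion of ILW.

**Theorem 2 (Statistical Properties of OIC).** Under Assumptions 1–4:

1. $|\mathbb E\hat A-A|\le Cn^{-3/2}$.
2. $\mathbb E|\hat A-\hat A_{loo}|\le Cn^{-3/2}$, where $\hat A_{loo}=n^{-1}\sum_ih(\hat\theta_{-i};\xi_i)$.
3. If $q\ge12$, then $\mathbb E\hat A_c^2\le Cn^{-2}$.

The proof shows that $\hat J$, although it may stay random in the limit, changes little on average when one observation is deleted. To measure this, define
$$\omega(x,\delta,v)=\sup\big\{|(J_1-J_2)v|:\ J_k\in\mathcal J(y_k),\ y_k\in\mathcal Y,\ |y_k-x|\le\delta\big\},$$
with $\sup\emptyset=0$. This is a seminorm in $v$, bounded by $2K|v|$. It is definable, hence Borel.

**Lemma 2 (Oscillation along Lines).** For every tame pair there is a constant $\kappa$ such that
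$$\int_{\mathbb R}\omega(x+tv,\delta,v)\,dt\le\kappa\delta\qquad\text{for all }x,v\text{ and all }\delta>0.$$
One $\kappa$ serves for all members of a definable family of tame pairs with the same $K$.

The line may lie inside a kink of $\Pi$. This is why no condition on the covariance of $\psi$ is needed. The next lemma transfers the bound from lines to sums of arbitrary i.i.d. vectors, including discrete ones.

**Lemma 3 (Oscillation under Sampling).** Fix a tame pair. Let $P\psi=0$, $|\psi|\le B$ and $B\ge1$. Put $S_k=\sum_{i\le k}\psi(\xi_i)$. Let $B'$ and $\psi'$ be the values of $B$ and $\psi$ at an independent observation.

(i) If $n/4\le k\le n$, $s\ge1$ and $a\in\mathbb R^d$, then
$$\mathbb E\big[B'\,\omega(a+S_k/n,\ sB'/n,\ \psi')\big]\le Cs/\sqrt n,$$
where $C$ depends only on $\kappa$, $d$ and an upper bound for $\|B\|_6$.

(ii) Fix $P$ with $PB^2<\infty$. For deterministic $a_n$ and any random radii $\rho_n=o_p(n^{-1/2})$,
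$$\mathbb E\big[B'\,\omega(a_n+S_{n-1}/n,\ \rho_n,\ \psi')\big]\to0.$$

### 2.1. Unpacking the Rate

Take $d=1$, $h=(\theta-\xi)^2/2$ and $\Psi=\theta-\xi$. Let $r=\lambda|\theta|$, and let $\xi$ be exponential with mean $\tau$. Assumptions 1–4 hold uniformly over $\lambda,\tau\in[1,2]$. Here $\hat\theta=(\bar\xi-\lambda)_+$, and $\hat Q=\mathbf 1\{\bar\xi>\lambda\}$ almost surely.

**Proposition 2 (Sharpness).**

(a) For $\lambda=\tau=1$,
$$\mathbb E\hat A-A=\frac{n^{-3/2}}{\sqrt{2\pi}}+O(n^{-2}),\qquad \mathbb E\hat A_{loo}-A=-\frac{n^{-3/2}}{2\sqrt{2\pi}}+O(n^{-2}).$$

(b) There is $c>0$ with the following property for all large $n$. Every criterion $\hat A_o+F_n(\xi_1,\dots,\xi_n,\hat Q)$, with $F_n(\cdot,0)$ and $F_n(\cdot,1)$ integrable, has absolute bias at least $cn^{-3/2}$ for some $\lambda,\tau\in[1,2]$.

(c) With the same $h$ and $\Psi$, there are a convex $r$ and a distribution $P$ that satisfy Assumptions 2–4 and have $\mathbb E\hat A-A=-1/n+O(n^{-3/2})$.

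Part (a) shows that the first two bounds of Theorem 2 are attained. In this example the bias $A-\mathbb E\hat A_o$ is asymptotic to $1/(2n)$. The unaveraged formula, with the one-sided influence function $(\xi-1)_+$, would give $3/(en)$.

Part (b) rules out a repair by higher-order influence functions, since all higher derivatives of $p$ vanish at $\hat z$. Part (c) shows that without Assumption 1, OIC can leave the whole first-order bias in place.

## 3. Generalizations

### 3.1. Refit-OIC

The lower bound in Proposition 2(b) applies to corrections that cannot see a nearby kink. One refit supplies the missing information. Define
$$R=\hat\theta_{-n}-\hat\theta+\frac1n\widehat{\mathrm{IF}}(\xi_n),\qquad \hat A^+=\hat A+\big(\nabla h(\hat\theta;\xi_n)-P_n\nabla h(\hat\theta)\big)^\top R.$$

**Theorem 3 (Refit-OIC).** Under Assumptions 1–4,
$$|\mathbb E\hat A^+-A|\le Cn^{-2},\qquad \mathbb E|\hat A^+-\hat A|\le Cn^{-3/2}.$$
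If $q\ge12$, then also $\mathbb E(\hat A^+-\hat A_o)^2\le Cn^{-2}$.

Refit-OIC therefore has a smaller worst-case order of bias than LOOCV, with one refit in place of $n$. The added term is negligible in $L^1$ on the $1/n$ scale of the correction. The same bounds hold if this term is averaged over several deleted observations.

### 3.2. Beyond Smooth Costs and Exact Solutions

The next result does not assume (1) or Assumptions 2–4.

**Theorem 4 (Asymptotically Tame Procedures).** Fix $P$, $\theta^*$, a tame pair, and a function $\psi$ with $P\psi=0$ and $|\psi|\le B$, where $B\ge1$ and $PB^2<\infty$. Suppose:

(a) $h(\theta^*;\cdot)$ is integrable. The cost $h(\cdot;\xi)$ is $B(\xi)$-Lipschitz on a fixed neighborhood of $\theta^*$, and almost surely differentiable at $\theta^*$ with gradient $g(\xi)$.

(b) $\hat\theta-\theta^*=\Pi(y_n)+o_p(n^{-1/2})$, where $y_n=b_n+P_n\psi+o_p(n^{-1/2})$ and $b_n=O(n^{-1/2})$ is deterministic.

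(c) The statistics $\hat J,\hat\Gamma$ satisfy $\operatorname{dist}(\hat J,\mathcal J(y_n))\to0$ and $\hat\Gamma\to\Gamma:=P[\psi g^\top]$ in probability.

(d) The sequences $U_n=n(P-P_n)[h(\hat\theta)-h(\theta^*)]$ and $\operatorname{tr}(\hat J\hat\Gamma)$ are uniformly integrable.

Then $\mathbb E\big[\hat A_o-n^{-1}\operatorname{tr}(\hat J\hat\Gamma)\big]=A+o(1/n)$.

The asymptotically linear setting of ILW is the case $\Pi(y)=y$ and $\hat J=I$, with $\psi$ the influence function. Condition (d) makes explicit the passage from convergence in probability to convergence of means. The drift $b_n$ allows for deterministic shifts such as those of divergence-based robust optimization with radius $O(1/n)$ (Lam 2021).

**Corollary 1 (Nonsmooth Convex Costs).** Let $r$ be the indicator of a compact convex definable set $\Theta$. Let $\hat\theta$ and $\theta^*$ minimize $P_nh$ and $Ph$ over $\Theta$. Suppose:

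- $h(\cdot;\xi)$ is convex and $B(\xi)$-Lipschitz on $\mathbb R^d$, with $PB^3<\infty$;
- $h(\theta^*;\cdot)$ is integrable, and $h(\cdot;\xi)$ is almost surely differentiable at $\theta^*$;
- $Ph$ has a second-order Taylor expansion at $\theta^*$ with Hessian $H\succ0$;
- $\hat H\succeq\mu I$ is a consistent estimator of $H$, for a fixed $\mu>0$.

In Definition 3, use this $\hat H$, and use any subgradients of $h$ for $\Psi$ and $\nabla h$. Take $\hat z=\hat\theta-\hat s$, where $\hat s\in\partial P_nh(\hat\theta)$ and $-\hat s\in\partial r(\hat\theta)$. Then $\mathbb E\hat A=A+o(1/n)$.

After equality constraints are eliminated, this applies to capacitated newsvendor and long-only CVaR problems with positive curvature. No condition is placed on the multipliers.

## 4. Comparison with Existing Methods

### 4.1. Dedicated Bias Corrections

The criteria of Akaike (1974), Konishi and Kitagawa (1996) and ILW rest on asymptotically linear estimators.

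For Gaussian responses, Stein's identity gives unbiased degrees of freedom across changes of the active set (Meyer and Woodroofe 2000, Zou et al. 2007). Vaiter et al. (2017) use o-minimality to show that the transition set has Lebesgue measure zero. Lemmas 2 and 3 are a quantitative counterpart of that idea which needs no density.

Ninomiya and Kawano (2016) derive an asymptotically unbiased AIC for the lasso in generalized linear models. Mitchell et al. (2022) characterize the first-order bias of likelihood models at boundaries and singularities, with a correction that depends on the unknown parameter. The Gaussian limit in Theorem 1 has the same form as theirs, and the underlying non-normal limit laws are classical (King and Rockafellar 1993). What is new here is a uniform, sharp remainder for a computable criterion with a general cost.

### 4.2. Cross-Validation

Theorem 2(2) extends the equivalence of Stone (1977) to degenerate problems and gives its rate.

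Refit-OIC combines two existing devices. Centering the gradient is a linearized form of the corrected cross-validation of Burman (1989). Correcting a cheap surrogate on a subsample is the difference estimator used by Magnusson et al. (2020). Our contribution is the proof that one refit achieves bias $O(n^{-2})$ without nondegeneracy.

### 4.3. Approximate Leave-One-Out

Proximal formulas like $\hat J$ appear in Wang et al. (2018), and their nonsmooth calculus is developed by Bolte et al. (2024). Stephenson and Broderick (2020) obtain guarantees when the support is stable.

Wilson et al. (2020) construct a lasso data set on which the infinitesimal jackknife misses LOOCV by order $1/n$. They then approximate LOOCV to $O(n^{-2})$ by solving $n$ proximal subproblems. Theorem 2(2) shows that, under sampling, the linearization error is only $O(n^{-3/2})$ on average. Proposition 2(a) shows that even exact LOOCV does not reach the bias order of Theorem 3.

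Auddy et al. (2024), Bellec (2025, 2026) and Lin et al. (2026) allow unstable supports in regression with dimension proportional to $n$. That is a different regime, with a coarser scale of accuracy. For example, Lin et al. obtain $n^{-1/2}\log^{3/2}n$ for Gaussian designs and block penalties, also by an anti-concentration argument.

### 4.4. Scope of Applicability

The dimension is fixed, and $\kappa$ is not explicit. The rates in Theorems 1–3 require smooth costs, exact solutions and six moments. Under the weaker conditions of Theorem 4 we prove only $o(1/n)$. Assumption 3 excludes discontinuous solution maps, such as linear programs with tied optimal vertices.

## Appendix A. Proofs of Lemmas 1–3

We use the following published facts.

- **(F1)** A definable family of nonempty sets has a definable selection. For a definable family of functions of one variable, there is an integer $\ell$ such that each domain splits into at most $\ell$ points and open intervals, with the function $C^1$ and monotone on each interval (van den Dries 1998, Chapters 3, 6 and 7).
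- **(F2)** If $p$ is Lipschitz and definable and $z(t)$ is absolutely continuous, then for almost every $t$, $\frac d{dt}p(z(t))=Q\dot z(t)$ for all $Q\in\partial p(z(t))$. This is Proposition 2 and Corollary 2 of Bolte and Pauwels (2021), applied row by row (Clarke 1983, Proposition 2.6.2).
- **(F3)** If $f\in L^1(\mathbb R^d)$ has Fourier transform supported in $\{|t|\le\epsilon\}$, then $\|\partial_uf\|_1\le\epsilon|u|\,\|f\|_1$. This is Bernstein's inequality (Nikol'skii 1975).

### A.1. Proof of Lemma 1

Let $z,z'\in\mathcal Z$. Integrating (F2) along the segment gives $p(z)-p(z')=\bar Q(z-z')$, with $\bar Q$ in the closed convex hull of $\partial p(\mathcal Z)$. Hence
$$|L(z)-L(z')|=|(H\bar Q+I-\bar Q)(z-z')|\ge|z-z'|/K.$$
By invariance of domain, $L(\mathcal Z)$ is open. It contains $L(z^*)=0$.

If $L(z_j)\to y\in\mathcal Y$ with $z_j\in\mathcal Z$, then $(z_j)$ is Cauchy and its limit satisfies $|z-z^*|\le K|y|<1/K$. So $L(\mathcal Z)\cap\mathcal Y$ is also closed in $\mathcal Y$, and therefore equals $\mathcal Y$. Thus $\zeta$ is well defined and $K$-Lipschitz, and so is $\Pi$.

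All these maps have first-order descriptions in terms of $r$, so they are definable. Also $|J_H(Q)|\le K$.

Given a curve $y(t)$, apply (F2) to $z(t)=\zeta(y(t))$. For almost every $t$ and every $Q\in\partial p(z(t))$,
$$-\dot y=(HQ+I-Q)\dot z,\qquad \tfrac d{dt}\Pi(y)=Q\dot z.$$
This gives (2). ∎

Since $\theta^*=p(z^*)$ and $P\Psi(\theta^*)=p(z^*)-z^*$, these pairs lie in one definable family indexed by $(H,z^*)$. The constant $\kappa$ therefore does not depend on $P$.

### A.2. Proof of Lemma 2

Let $D_0$ be the set of $t$ with $\omega(x+tv,\delta,v)>0$. By (F1), for $k=1,2$ we can select $y_k(t)\in\mathcal Y$ and $J_k(t)\in\mathcal J(y_k(t))$ on $D_0$, definably in $t$ and all parameters, so that
$$u_k(t):=y_k(t)-x-tv\ \text{ has }\ |u_k|\le\delta,\qquad |(J_1-J_2)v|\ge\tfrac12\omega(x+tv,\delta,v).$$
Put $w(t)=\Pi(y_1(t))-\Pi(y_2(t))$, so that $|w|\le2K\delta$.

By (F1), $D_0$ splits into at most $\ell$ points and intervals on which every coordinate of $u_1,u_2,w$ is $C^1$ and monotone. The number $\ell$ does not depend on the parameters. Consequently,
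$$\int_{D_0}|\dot u_k|\le2d\ell\delta,\qquad \int_{D_0}|\dot w|\le4Kd\ell\delta.$$
By (2), $\dot w=J_1(v+\dot u_1)-J_2(v+\dot u_2)$ almost everywhere. Hence
$$|(J_1-J_2)v|\le|\dot w|+K|\dot u_1|+K|\dot u_2|.$$
Integrating gives the claim with $\kappa=16Kd\ell$. ∎

### A.3. Proof of Lemma 3

The proof combines Esseen-type smoothing with an exchangeability identity in the spirit of Stein's method.

**Step 1: Smoothing.** Let $Y_0$ have a Schwartz density whose Fourier transform is supported in $\{|t|\le1/(2\sqrt d)\}$. The normalized squared modulus of the Fourier transform of a narrow bump function is such a density. Choose $c_0=c_0(d)$ with $\Pr(|Y_0|\le c_0)\ge1/2$.

Fix $M\ge1$, and take $Y_0$ independent of the data. Let $\varphi$ be the density of $S_k+MY_0$. Define the seminorm $N(v)=\|\partial_v\varphi\|_1$.

For $v\neq0$, put $\Omega(u)=\omega(a+u/n,\ \delta+c_0M/n,\ v)$. When $|Y_0|\le c_0$, we have $\omega(a+S_k/n,\delta,v)\le\Omega(S_k+MY_0)$. Since $\varphi$ vanishes at infinity, $\varphi(u)\le\int_{\mathbb R}|\partial_v\varphi(u+tv)|\,dt$. Fubini's theorem and Lemma 2 now give
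$$\mathbb E\,\omega(a+S_k/n,\delta,v)\le2\int\Omega\varphi\le2\kappa(n\delta+c_0M)N(v).\tag{3}$$
The bound is trivial for $v=0$.

**Step 2: Bounding $N$.** Let primes and double primes refer to two independent observations. We claim that
$$\mathbb E\big[N(\psi'-\psi'')^2\,\mathbf 1\{B',B''\le M\}\big]\le16d/k.\tag{4}$$
We may assume that $E_M=\{B\le M\}$ has positive probability. Put
$$X=\psi-\mathbb E[\psi\mid E_M],\qquad \Sigma=\mathbb E[XX^\top\mathbf 1_{E_M}],\qquad \nu^2=\mathbb E[N(X)^2\mathbf 1_{E_M}].$$
On $E_M$ we have $|X|\le2M$, so $\nu$ is finite.

Let $b(\xi)$ be bounded, have mean zero, and vanish off $E_M$. For measurable $F$ with $|F|\le1$, exchangeability gives
$$\mathbb E\big[b(\xi_{k+1})F(S_{k+1}+MY_0)\big]=\mathbb E\big[(P_{k+1}b)\,F(S_{k+1}+MY_0)\big]\le\|b\|_2/\sqrt k.$$
The left side equals $\int F(u)\,\mathbb E[b\,\varphi(u-\psi)]\,du$. Taking the supremum over $F$ and translating,
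$$\big\|\mathbb E[b\,\varphi(\cdot-X)]\big\|_1\le\|b\|_2/\sqrt k.$$
On $E_M$, Taylor's formula and (F3) with $\epsilon=1/(2M\sqrt d)$ give
$$\|\varphi(\cdot-X)-\varphi+\partial_X\varphi\|_1\le\tfrac12\|\partial_X^2\varphi\|_1\le N(X)/(2\sqrt d).$$
Since $\mathbb Eb=0$, these two bounds and Cauchy–Schwarz imply
$$N(\mathbb E[bX])\le\|b\|_2\big(k^{-1/2}+\nu/(2\sqrt d)\big).$$

For $v$ in the range of $\Sigma$, choose $b=v^\top\Sigma^\dagger X\mathbf 1_{E_M}$, where $\dagger$ denotes the pseudo-inverse. Then $\mathbb E[bX]=v$ and $\|b\|_2^2=v^\top\Sigma^\dagger v$, so
$$N(v)\le(v^\top\Sigma^\dagger v)^{1/2}\big(k^{-1/2}+\nu/(2\sqrt d)\big).$$
Almost surely on $E_M$, $X$ lies in the range of $\Sigma$. Moreover $\mathbb E[X^\top\Sigma^\dagger X\mathbf 1_{E_M}]\le d$. Substituting $v=X$ and taking $L^2$ norms yields $\nu\le\sqrt{d/k}+\nu/2$. Thus $\nu\le2\sqrt{d/k}$, and (4) follows from the triangle inequality.

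**Step 3: Conclusion.** Since $\omega$ is a seminorm in $v$ and $\mathbb E\psi''=0$, Jensen's inequality lets us replace $\psi'$ by $\psi'-\psi''$.

For (i), split over the events $\{M/2<\max(B',B'')\le M\}$, for $M=1,2,4,\dots$. By (3), (4) and Cauchy–Schwarz, the event with index $M$ contributes at most
$$M\cdot2\kappa(s+c_0)M\cdot4\sqrt{d/k}\cdot\Pr\big(\max(B',B'')>M/2\big)^{1/2}\le\frac{Cs}{M\sqrt n}.$$
Summing over $M$ proves (i).

For (ii), choose deterministic $\delta_n=o(n^{-1/2})$ with $\Pr(\rho_n>\delta_n)\to0$. The expectation is at most
$$2K\,\mathbb E\big[B'^2\mathbf 1\{\rho_n>\delta_n\}\big]+\frac{CM(n\delta_n+M)}{\sqrt n}+2K\,\mathbb E\big[B'(B'+B'')\mathbf 1\{\max(B',B'')>M\}\big].$$
Let $n\to\infty$ and then $M\to\infty$. ∎

## Appendix B. Proofs of Theorems 1–3

Replace $B$ by $B+K$, so that $|\psi|\le B$. For $m\in\{n-1,n\}$, let $\hat\theta_m$ be the estimate from the first $m$ observations, and let $\Delta_m=\hat\theta_m-\theta^*$. Write $B_n,\psi_n,g_n,\widehat{\mathrm{IF}}_n$ for values at $\xi_n$. Put
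$$D=\hat\theta_{-n}-\hat\theta,\qquad \hat e=(P_n-P)\nabla h(\hat\theta),\qquad G=|\nabla h(\hat\theta;\xi_n)|+|P\nabla h(\hat\theta)|+\sqrt n\,|\hat e|.$$
The main task is to prove
$$\mathbb E\big[G\,|R|\big]\le Cn^{-3/2}.\tag{5}$$

Let $T(\xi)$ be the vector of all entries of $\Psi,\nabla\Psi,\nabla h,\nabla^2h$ at $\theta^*$, together with $B$, centered under $P$. Then $|T|\le CB$. Define
$$\Lambda=1+n^{-1/2}\Big|\sum_{i<n}T(\xi_i)\Big|,\qquad V=\Lambda+B_n+\sqrt n\,\big(|\Delta_n|+|\Delta_{n-1}|\big).$$
The Marcinkiewicz–Zygmund inequality and Assumption 4 give $\|V\|_6\le C$. They give $\|V\|_{12}\le C$ if $q\ge12$.

We always have $|P_mT|\le CV/\sqrt n$ and $P_mB\le CV$. By Assumption 2, for $f\in\{\Psi,\nabla h\}$,
$$|f(\hat\theta;\xi)|\le B(\xi)(1+|\Delta_n|)^2,\qquad |\hat e|\le|P_nT|(1+|\Delta_n|)+(P_nB+PB)|\Delta_n|^2.\tag{6}$$
In particular, $G\le CV^3$.

Let $\mathcal E=\{V\le\epsilon\sqrt n\}$, where $\epsilon\le1$ is a small constant depending on $(K,d)$. The constants in Steps 1 and 2 do not depend on $\epsilon$.

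**Step 1: An exact representation on $\mathcal E$.** On $\mathcal E$, we have $|P_mT|\le C\Lambda/\sqrt n$ and $P_mB\le C$. Hence, for $\theta\in\Theta$,
$$|P_m\nabla\Psi(\theta)-H|\le C\big(\Lambda/\sqrt n+|\theta-\theta^*|\big).\tag{7}$$
Put $\hat z_m=\hat\theta_m-P_m\Psi(\hat\theta_m)$ and
$$y_m=-L(\hat z_m)=P_m\Psi(\hat\theta_m)-P\Psi(\theta^*)-H\Delta_m.$$
By (7),
$$|y_m-P_m\psi|\le C\big(\Lambda/\sqrt n+|\Delta_m|\big)|\Delta_m|.\tag{8}$$
The quantities $|\hat z_m-z^*|$, $|y_m|$ and $|W|$ are at most $C\epsilon$. For small $\epsilon$, we therefore have $\hat z_m\in\mathcal Z$ and $y_m,W\in\mathcal Y$. Lemma 1 gives
$$\Delta_m=\Pi(y_m),\qquad J_0:=J_H(\hat Q)\in\mathcal J(y_n).$$

By (8), $|\Delta_m|\le K|P_m\psi|+C\epsilon|\Delta_m|$. For small $\epsilon$ this yields $|\Delta_m|\le C\Lambda/\sqrt n$, and then $|y_m-P_m\psi|\le C\Lambda^2/n$. Also $|P_m\psi-W|\le C(\Lambda+B_n)/n$. So on $\mathcal E$,
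$$|y_m-W|\le C(\Lambda^2+B_n)/n\le\rho:=C_1\Lambda^2B_n/n,$$
for a constant $C_1\ge1$. Using also (6) and the Lipschitz property of $\Pi$,
$$|D|\le CV^2/n,\qquad G\le CV\le C\Lambda B_n.\tag{9}$$

**Step 2: Deleting one observation on $\mathcal E$.** Let $\hat\psi_n=\Psi(\hat\theta;\xi_n)-P_n\Psi(\hat\theta)$. Then $|\hat\psi_n-\psi_n|\le CV^2/\sqrt n$. We have
$$y_{n-1}-y_n=-\frac{\hat\psi_n}{n-1}+\int_0^1\big(P_{n-1}\nabla\Psi(\hat\theta+tD)-H\big)D\,dt.$$
By (7) and (9),
$$|y_{n-1}-y_n+\psi_n/n|\le CV^3n^{-3/2}.$$

Next, $|\hat H-H|\le CV/\sqrt n\le1/(2K)$ for small $\epsilon$. So $\hat H\hat Q+I-\hat Q$ has an inverse of norm at most $2K$. On $\mathcal E$ we have $\sqrt n\ge1/\epsilon\ge2K$, so the safeguard is inactive. It follows that $|\hat J-J_0|\le CV/\sqrt n$, and
$$|\widehat{\mathrm{IF}}_n-J_0\psi_n|\le CV^2/\sqrt n.\tag{10}$$

By (2),
$$D=\int_0^1J\big(y_n+t(y_{n-1}-y_n)\big)\,(y_{n-1}-y_n)\,dt.$$
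The segment of integration lies within $\rho$ of $W$. Therefore, on $\mathcal E$,
$$|R|\le n^{-1}\omega(W,\rho,\psi_n)+CV^3n^{-3/2}.\tag{11}$$

**Step 3: The complement of $\mathcal E$.** Here $1\le CV/\sqrt n$, so $1+|\Delta_n|\le CV/\sqrt n$. By (6), $|\hat\psi_n|\le CV^3/n$. Since $|\hat J|\le\sqrt n$,
$$|\widehat{\mathrm{IF}}_n|\le CV^3n^{-1/2},\qquad |D|\le V/\sqrt n\le CV^2/n,\qquad |R|\le CV^3n^{-3/2}.\tag{12}$$

**Step 4: Decoupling the radius.** The radius $\rho$ is correlated with $W$, so Lemma 3 does not apply directly. Split $\{1,\dots,n-1\}$ into two sets $I_1,I_2$, each of size at least $n/4$. Put
$$\Lambda_j=1+n^{-1/2}\Big|\sum_{i\in I_j}T(\xi_i)\Big|.$$
Since $\Lambda\le2\max_j\Lambda_j$ and $\omega$ is nondecreasing in its radius,
$$\Lambda\,\omega(W,\rho,\psi_n)\le\sum_{j=1}^22\Lambda_j\,\omega\big(W,\ 4C_1\Lambda_j^2B_n/n,\ \psi_n\big).$$
In term $j$, condition on the observations in $I_j$. Apply Lemma 3(i) to the other half, with $s=4C_1\Lambda_j^2$. This gives
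$$\mathbb E\big[\Lambda B_n\,\omega(W,\rho,\psi_n)\big]\le Cn^{-1/2}\,\mathbb E[\Lambda_1^3+\Lambda_2^3]\le Cn^{-1/2}.\tag{13}$$
Combining (9), (11), (12) and (13) with $\mathbb EV^6\le C$ proves (5).

**Step 5: Theorems 2 and 3.** The bound $|D|\le CV^2/n$ holds everywhere. Taylor's formula gives, for every $\xi$,
$$|h(\hat\theta_{-n};\xi)-h(\hat\theta;\xi)-\nabla h(\hat\theta;\xi)^\top D|\le CB(\xi)V^5n^{-2}.\tag{14}$$
Let $h^c(\theta;\xi)=h(\theta;\xi)-Ph(\theta)$ and $\gamma=\nabla h(\hat\theta;\xi_n)-P\nabla h(\hat\theta)$. Independence gives $\mathbb Eh^c(\hat\theta_{-n};\xi_n)=0$. Symmetry gives $\mathbb Eh^c(\hat\theta;\xi_n)=\mathbb E\hat A_o-A$. Hence, by (14),
$$A-\mathbb E\hat A_o=\mathbb E[\gamma^\top D]+O(n^{-2}).$$

Since $P_n\widehat{\mathrm{IF}}=0$, symmetry also gives $\mathbb E[(P\nabla h(\hat\theta))^\top\widehat{\mathrm{IF}}_n]=0$. So $\mathbb E\hat A_c=-n^{-1}\mathbb E[\gamma^\top\widehat{\mathrm{IF}}_n]$. Subtracting, and using $\hat A^+-\hat A=(\gamma-\hat e)^\top R$, we obtain
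$$A-\mathbb E\hat A=\mathbb E[\gamma^\top R]+O(n^{-2}),\qquad A-\mathbb E\hat A^+=\mathbb E[\hat e^\top R]+O(n^{-2}).$$
We have $|\gamma|\le G$, $|\gamma-\hat e|\le G$ and $|\hat e|\le G/\sqrt n$. Thus (5) proves Theorem 2(1) and the first two bounds of Theorem 3.

The difference $\hat A_{loo}-\hat A$ is an average of $n$ identically distributed terms. By (14), the last term is within $CV^6n^{-2}$ of $\nabla h(\hat\theta;\xi_n)^\top R$. So (5) also proves Theorem 2(2).

By (9), (10) and (12), both $G|\widehat{\mathrm{IF}}_n|/n$ and $G|R|$ are at most $CV^6/n$. When $q\ge12$, Jensen's inequality and symmetry give the two second-moment bounds.

**Step 6: Theorem 1.** By symmetry, and by the independence of $W$ and $\xi_n$,
$$n(A_c-\mathbb E\hat A_c)=\mathbb E\big[\nabla h(\hat\theta;\xi_n)^\top\widehat{\mathrm{IF}}_n-g_n^\top J(W)\psi_n\big].$$
On $\mathcal E$, we have $|\nabla h(\hat\theta;\xi_n)-g_n|\le CV^2/\sqrt n$. With (10), this bounds the integrand in absolute value by $B_n\omega(W,\rho,\psi_n)+CV^3/\sqrt n$. Off $\mathcal E$, (12) and $1\le CV/\sqrt n$ bound it by $CV^6/\sqrt n$.

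Thus (13) gives $|A_c-\mathbb E\hat A_c|\le Cn^{-3/2}$. Together with Theorem 2(1), this proves the inequality in Theorem 1. The limit is proved in Appendix C.1. ∎

## Appendix C. Proofs of the Asymptotic Results

### C.1. An Integration-by-Parts Formula

Consider a tame pair and a deterministic sequence $b_n=O(n^{-1/2})$. Suppose $P\psi=0$, $|\psi|,|g|\le B$ and $PB^2<\infty$. Extend $\Pi$ to a $K$-Lipschitz map on $\mathbb R^d$, and let $J$ be as in Definition 2. With $\bar g=(P_n-P)g$ and $\Gamma=P[\psi g^\top]$, we claim that
$$n\,\mathbb E\big[\bar g^\top\Pi(b_n+P_n\psi)\big]=\mathbb E\operatorname{tr}\big(J(b_n+W)\Gamma\big)+o(1).\tag{15}$$
By symmetry and independence, the left side equals
$$\mathbb E\Big[(g_n-Pg)^\top\,n\big\{\Pi(b_n+W+\psi_n/n)-\Pi(b_n+W)\big\}\Big].$$
If both arguments of $\Pi$ lie in $\mathcal Y$, then (2) shows that $n\{\cdots\}$ is within $\omega(b_n+W,|\psi_n|/n,\psi_n)$ of $J(b_n+W)\psi_n$. The opposite event has vanishing probability, and on it the difference is at most $2KB_n$. Lemma 3(ii) and $PB^2<\infty$ give (15).

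The variable $n\bar g^\top\Pi(b_n+P_n\psi)$ is uniformly integrable, because $n|\bar g|^2$ and $n|P_n\psi|^2$ are.

Now take $b_n=0$. The limit $\Pi'(v)$ exists by (F1), and the convergence is locally uniform because $\Pi$ is Lipschitz. By the central limit theorem, the left side of (15) tends to $\mathbb E[Z_g^\top\Pi'(Z_\psi)]$. The right side is $-nA_c+o(1)$. This completes the proof of Theorem 1. ∎

### C.2. Proof of Theorem 4

Under (a), Lemma 19.31 of van der Vaart (1998) states that for any $u_n=O_p(1)$,
$$n(P_n-P)\big[h(\theta^*+u_n/\sqrt n)-h(\theta^*)\big]=\sqrt n\,\bar g^\top u_n+o_p(1).\tag{16}$$
With (b), this gives $U_n=-n\bar g^\top\Pi(b_n+P_n\psi)+o_p(1)$. By uniform integrability and (15),
$$n(A-\mathbb E\hat A_o)=\mathbb EU_n=-\mathbb E\operatorname{tr}\big(J(b_n+W)\Gamma\big)+o(1).$$

Let $\rho_n=|y_n-b_n-W|$, which is $o_p(n^{-1/2})$. For any matrix $J$, $\operatorname{tr}(J\Gamma)=P[g^\top J\psi]$. Hence (c) gives
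$$\big|\operatorname{tr}(\hat J\hat\Gamma)-\operatorname{tr}(J(b_n+W)\Gamma)\big|\le P\big[B\,\omega(b_n+W,\rho_n,\psi)\big]+o_p(1).$$
The right side is $o_p(1)$ by Lemma 3(ii). The left side is uniformly integrable by (d), so its mean tends to zero. ∎

### C.3. Proof of Corollary 1

Take $\psi=g-Pg$, enlarging $B$ if needed. Take the tame pair of Lemma 1, with $Pg$ in place of $P\Psi(\theta^*)$. It exists because $H\succ0$; see (17) below. Write $\Delta=\hat\theta-\theta^*$. Condition (a) of Theorem 4 is assumed, and we check the others.

*Condition (d).* The Taylor expansion, optimality, convexity and compactness give $Ph(\theta)-Ph(\theta^*)\ge c|\theta-\theta^*|^2$ on $\Theta$, for some $c>0$. Let $M_j$ be the supremum of $n|(P_n-P)[h(\theta)-h(\theta^*)]|$ over $|\theta-\theta^*|\le2^j/\sqrt n$. The maximal inequality for Lipschitz parametric classes gives $\|M_j\|_3\le C2^j$ (van der Vaart and Wellner 1996, Theorems 2.7.11, 2.14.2 and 2.14.5).

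On $E_j=\{2^{j-1}<\sqrt n|\Delta|\le2^j\}$, optimality of $\hat\theta$ forces $M_j\ge c4^{j-1}$. Hence $\Pr(E_j)\le C8^{-j}$, and $\Delta=O_p(n^{-1/2})$. By Hölder's inequality,
$$\mathbb E|U_n|^{4/3}\le\mathbb EM_0^{4/3}+\sum_{j\ge1}\|M_j\|_3^{4/3}\Pr(E_j)^{5/9}\le C\sum_{j\ge0}2^{-j/3}.$$
So $U_n$ is uniformly integrable.

Here $\hat\Gamma$ is the sample covariance of the chosen subgradients, so $|\hat\Gamma|\le P_nB^2$. Also $|\hat J|\le1/\mu$, by (17) applied to $\hat H$. So $\operatorname{tr}(\hat J\hat\Gamma)$ is uniformly integrable.

*Condition (b).* By (16) and the Taylor expansion, the convex functions
$$u\mapsto nP_n\big[h(\theta^*+u/\sqrt n)-h(\theta^*)\big]-\sqrt n\,u^\top P_ng$$
converge pointwise in probability to $u^\top Hu/2$. Convexity makes the convergence uniform on compact sets (Pollard 1991). Their subgradients then converge to $Hu$ uniformly on compact sets (Rockafellar 1970, Theorem 24.5, applied along almost surely convergent subsequences). Evaluating at $u=\sqrt n\Delta$ gives
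$$y_n:=-L(\hat z)=\hat s-Pg-H\Delta=P_n\psi+o_p(n^{-1/2}).$$
In particular $\hat z\to z^*$ in probability. So with probability tending to one, $\Delta=\Pi(y_n)$ and $J_H(\hat Q)\in\mathcal J(y_n)$.

*Condition (c).* Consistency of $\hat H$ gives $\hat J-J_H(\hat Q)\to0$ in probability. For almost every $\xi$, all subgradients of $h(\cdot;\xi)$ at $\theta$ tend to $g(\xi)$ as $\theta\to\theta^*$. They are bounded by $B(\xi)$. Dominated convergence and the law of large numbers give $\hat\Gamma\to\Gamma$. ∎

## Appendix D. Proofs of the Propositions

### D.1. Proof of Proposition 1

Let $0\preceq Q\preceq I$ and $w=(HQ+I-Q)u$. Since $Q(I-Q)\succeq0$, we have $(Qu)^\top w\ge\mu|Qu|^2$. Also $u=w+(I-H)Qu$. Hence
$$|Qu|\le|w|/\mu,\qquad |u|\le\big(1+(1+|H|)/\mu\big)|w|.\tag{17}$$
This proves Assumption 3.

Monotonicity of $\partial r$ gives $(P_m\Psi(\hat\theta_m)-P\Psi(\theta^*))^\top\Delta_m\le0$. Under strong monotonicity this yields $\mu|\Delta_m|\le|P_m\psi|$, and the $L^q$ bound follows.

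Under monotonicity, the same inequality holds with $\hat\theta_m$ replaced by $\theta^*+t\Delta_m$, for $t\in(0,1]$. Consider the event
$$|P_m\nabla\Psi(\theta^*)-H|\le\mu/4,\qquad P_mB\le2K,\qquad |P_m\psi|<\mu^2/(16K).$$
On it, Assumption 2 gives $(3\mu/4-2Ks)s\le|P_m\psi|$ for all $0<s\le|\Delta_m|$. The value $s=\mu/(8K)$ violates this inequality. So $|\Delta_m|<\mu/(8K)$, and then $|\Delta_m|\le2|P_m\psi|/\mu$.

The complementary event has probability $O(m^{-q/2})$ by Markov's inequality. Since $\Theta$ is bounded, the $L^q$ bound follows. ∎

### D.2. Proof of Proposition 2

For this cost, $A-\mathbb E\hat A_o=\mathbb E[(\bar\xi-\mathbb E\xi)\hat\theta]$. In the exponential model, the gamma density $f_\tau$ of $\bar\xi$ satisfies $(xf_\tau)'=-(n/\tau)(x-\tau)f_\tau$. Integrating by parts,
$$A-\mathbb E\hat A_o=\frac\tau n\int_\lambda^\infty xf_\tau(x)\,dx.\tag{18}$$

**(a)** Let $c_n=\Pr(\mathrm{Poisson}(n)\le n)$ and
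$$a_n=e^{-n}n^n/n!=(2\pi n)^{-1/2}\big(1+O(1/n)\big).$$
By the gamma–Poisson identity, (18) equals $c_n/n$.

We have $\hat A_c=\hat\sigma^2\mathbf 1\{\bar\xi>1\}/n$, where $\hat\sigma^2=P_n(\xi-\bar\xi)^2$. The ratio $\hat\sigma^2/\bar\xi^2$ is independent of $\bar\xi$. Therefore
$$\mathbb E\hat A_c=\frac{n-1}{n^2}\cdot\frac{\mathbb E[\bar\xi^2\mathbf 1\{\bar\xi>1\}]}{\mathbb E\bar\xi^2}=\frac{n-1}{n^2}\Big(c_n+\frac{n}{n+1}a_n\Big).$$
So $\mathbb E\hat A-A=a_n/n+O(n^{-2})$.

Next, $Ph(\theta)=1-\theta+\theta^2/2$, $\mathbb E\hat\theta=a_n$ and $\mathbb E\hat\theta^2=c_n/n$. The target at sample size $n$ is thus
$$A_n=1-a_n+c_n/(2n),$$
and $\mathbb E\hat A_{loo}=A_{n-1}$. From $a_{n-1}/a_n=e(1-1/n)^{n-1}$ we get $a_{n-1}-a_n=a_n/(2n)+O(n^{-5/2})$. Also
$$c_{n-1}-c_n+a_n=\int_{n-1}^n\frac{e^{-t}t^{n-1}}{(n-1)!}\,dt\in[a_n,a_{n-1}],$$
so $c_{n-1}-c_n=O(n^{-3/2})$. Hence $A_{n-1}-A_n=-a_n/(2n)+O(n^{-2})$.

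**(b)** Let $\beta$ be the supremum of the absolute bias over $\lambda,\tau\in[1,2]$. By sufficiency,
$$\chi(x)=\mathbb E\big[F_n(\cdot,1)-F_n(\cdot,0)\mid\bar\xi=x\big]$$
does not depend on $\tau$. Subtracting the biases at $\lambda<\lambda'$ and using (18),
$$\Big|\int_\lambda^{\lambda'}\big(\chi(x)-\tau x/n\big)f_\tau(x)\,dx\Big|\le2\beta.\tag{19}$$

Put $\tau_1=1+n^{-1/2}$. On $[1,\tau_1]$, the ratio $f_{\tau_1}/f_1$ is increasing and at most $\exp\{n(\tau_1-1-\log\tau_1)\}\le\sqrt e$. The second mean value theorem and (19) with $\tau=1$ give
$$\Big|\int_1^{\tau_1}(\chi-x/n)f_{\tau_1}\,dx\Big|\le2\sqrt e\,\beta.$$
Comparing with (19) for $\tau=\tau_1$, we obtain
$$n^{-3/2}\int_1^{\tau_1}xf_{\tau_1}\,dx\le2(1+\sqrt e)\beta.$$
By the central limit theorem, the integral tends to $\Pr(-1<N(0,1)<0)>0$.

**(c)** Enumerate the nonzero rationals as $q_1,q_2,\dots$. Let $\mathcal U$ be the union of the open intervals with center $q_j$ and radius $2^{-j-1}\min(q_j^2,1)$. An interval that meets $[-t,t]$ has $|q_j|\le2t$. So $\mathcal U\cap[-t,t]$ has measure at most $4t^2$.

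The function $p(z)=\int_0^z\mathbf 1\{t\notin\mathcal U\}\,dt$ is nondecreasing and 1-Lipschitz. It is therefore the proximal map of a closed proper convex function $r$ (Moreau 1965).

Let $\xi=\pm1$ with equal probabilities. Assumptions 2–4 hold, by Proposition 1. Since $\hat\theta=p(\bar\xi)=\bar\xi+O(\bar\xi^2)$, we have $A-\mathbb E\hat A_o=1/n+O(n^{-3/2})$.

On the other hand, $\hat z=\bar\xi$ is rational. So $\hat Q=0$ unless $\bar\xi=0$, an event of probability $O(n^{-1/2})$. Hence $\mathbb E\hat A_c=O(n^{-3/2})$. ∎

## References

- Akaike H (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* 19.
- Auddy A, Zou H, Rahnama Rad K, Maleki A (2024). Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629.
- Bellec PC (2025, 2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference, I and II. arXiv:2501.02624, arXiv:2611.21877.
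- Bolte J, Pauwels E (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188. Numbering as in arXiv:1909.10300.
- Bolte J, Pauwels E, Silveti-Falls A (2024). Differentiating nonsmooth solutions to parametric monotone inclusion problems. *SIAM J. Optim.* 34.
- Burman P (1989). A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76.
- Clarke FH (1983). *Optimization and Nonsmooth Analysis.* Wiley.
- Iyengar G, Lam H, Wang T (2023). Optimizer's Information Criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.
- King AJ, Rockafellar RT (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.* 18.
- Konishi S, Kitagawa G (1996). Generalised information criteria in model selection. *Biometrika* 83.
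- Lam H (2021). On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. Preprint.
- Lin H, Liu S, Maleki A, Mirrokni V, Shang C, Woodruff DP, Yang H, Zhang W (2026). On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.
- Magnusson M, Andersen MR, Jonasson J, Vehtari A (2020). Leave-one-out cross-validation for Bayesian model comparison in large data. arXiv:2001.00980.
- Meyer M, Woodroofe M (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.
- Mitchell JD, Allman ES, Rhodes JA (2022). A generalized AIC for models with singularities and boundaries. arXiv:2211.04136.
- Moreau JJ (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93.
- Nikol'skii SM (1975). *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer.
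- Ninomiya Y, Kawano S (2016). AIC for the Lasso in generalized linear models. *Electron. J. Stat.* 10.
- Pollard D (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7.
- Robinson SM (1992). Normal maps induced by linear transformations. *Math. Oper. Res.* 17.
- Rockafellar RT (1970). *Convex Analysis.* Princeton University Press.
- Stephenson W, Broderick T (2020). Approximate cross-validation in high dimensions with guarantees. *AISTATS*.
- Stone M (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. B* 39.
- Vaiter S, Deledalle C, Fadili J, Peyré G, Dossal C (2017). The degrees of freedom of partly smooth regularizers. *Ann. Inst. Statist. Math.* 69.
- van den Dries L (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- van der Vaart AW (1998). *Asymptotic Statistics.* Cambridge University Press.
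- van der Vaart AW, Wellner JA (1996). *Weak Convergence and Empirical Processes.* Springer.
- Wang S, Zhou W, Maleki A, Lu H, Mirrokni V (2018). Approximate leave-one-out for high-dimensional non-differentiable learning problems. arXiv:1810.02716.
- Wilson A, Kasy M, Mackey L (2020). Approximate cross-validation: Guarantees for model assessment and selection. *AISTATS*; arXiv:2003.00617.
- Zou H, Hastie T, Tibshirani R (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* 35.
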